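# A Fourth-Root Limit for Dissipative Barrier Feedback in Safety-Critical Lane Merging

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the guarantees of dissipative barrier feedback extend when an ego vehicle merges between two vehicles in one lane. The ego vehicle is a double integrator under proportional-derivative tracking of any bounded reference, such as one generated by opinion dynamics. For the divergent-flow barrier and small relative acceleration of the neighbors, safety and a uniform state bound hold if their spacing exceeds twice the safety margin. If the spacing may be slightly smaller, both properties fail on an open set of initial states close to both neighbors, under arbitrarily gentle maneuvers. We then allow any nonincreasing barrier gain that is nonintegrable at zero, against neighbors that never close an open gap. No such gain keeps the worst-case relative speed over a horizon $T$ within $O(T^{1/4})$. For every $\beta>1/4$, an explicit gain guarantees safety and speed $O(T^\beta)$.

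## 1. Introduction

Continuous decision dynamics allow a robot to choose a behavior while carrying it out (Reverdy and Koditschek, 2018; Bizyaeva et al., 2023). In traffic, the decision can change in the middle of a maneuver, so the underlying motion controller needs guarantees that hold whatever is decided.

Dissipative barrier feedback is a natural candidate. It damps relative motion toward and away from a neighbor, with a gain that diverges as the clearance vanishes. Tang et al. (2023) introduce it for leader-follower formations, and Chen et al. (2025) apply it to platoons on curved roads. Smaili et al. (2024) formulate it with a general gain and prove safety among smooth static obstacles for an inverse-distance gain. Closest to this work, Tang and Xing (2026) couple it with opinion dynamics for merging between two non-cooperative vehicles. They state that the ego vehicle is always safe, and remark that the loop is input-to-state stable with respect to the neighbors' relative velocity.

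These analyses do not resolve the moment at which the two neighbors' safety discs separate and a gap opens. We show that this event limits the whole class of feedback laws.

Our starting point comes from fluid mechanics. The divergent-flow barrier has the form of a lubrication force, which remembers past compression and later resists separation. This memory is the adhesion potential in the gluey particle model of Maury (2007) and Lefebvre (2009). We show that small motions of one neighbor can build up this potential without bound and attach the ego vehicle to the corner where the safety circles meet. The speed of that corner diverges when the circles separate at a nonzero rate.

The paper makes three contributions, where $r$ is the safety margin.

1. For the barrier of Tang and Xing (2026) and gently moving neighbors, $2r$ is the exact spacing threshold for safety and for uniform boundedness. Below it, from an open set of states close to both neighbors, a follower that only yields causes contact with the safety margin. A follower that hesitates once causes arbitrarily large speed within a fixed time.
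2. For every gain in the class, a follower that never closes an open gap can force a speed much larger than $T^{1/4}$ by time $T$, again from an open set of such states. The maneuver does not depend on the bounded reference, so no redesign of the opinion dynamics prevents it.
3. Against such followers, steep power gains guarantee safety and achieve every growth exponent above $1/4$.

Section 2 gives the model. Section 3 analyzes the motion near a closed gap, and Section 4 proves the main results. Section 5 concludes, and the Appendix contains two energy estimates.

## 2. Vehicle model and problem formulation

### 2.1 Vehicle model

As in the analysis of Tang and Xing (2026), the ego vehicle is represented by its front axle, a double integrator without input limits. Lengths are scaled so that $r=1$. The controller feeds forward the acceleration of the leader, Vehicle 1, so we place that vehicle at the origin. The follower, Vehicle 2, is at $q=(L(t),0)$. The ego vehicle has relative position $e=(x,y)$ and relative velocity $\nu$. Set
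$$R_1=|e|,\quad R_2=|e-q|,\quad d_j=R_j-1,\quad g_1=\frac e{R_1},\quad g_2=\frac{e-q}{R_2}.$$
A state is *safe* if $d_1,d_2>0$. The closed loop is
$$\dot e=\nu,\qquad \dot\nu=f-k_v\nu+u^c,\qquad u^c=-\sum_{j=1}^2\psi(d_j)\dot d_j\,g_j, \tag{1}$$
where $f=-k_p(e-e^*(t))$ and $k_p,k_v>0$. The reference $e^*$ is continuous and satisfies $|e^*|\le B$.

A *barrier gain* is a nonincreasing $C^1$ function $\psi:(0,\infty)\to[0,\infty)$ with $\int_0^1\psi=\infty$. Without the last condition, the barrier could absorb only a bounded closing speed near contact. The divergent-flow barrier is $\psi(d)=k_o/d$ with $k_o>0$.

Solutions start at safe states and are maximal. They end at a finite time only if $(e,\nu)$ becomes unbounded or the infimum of a clearance is zero. Every estimate below holds for all references bounded by $B$, including those generated by feedback. In particular, they cover the opinion-driven loop of Tang and Xing (2026), whose reference and opinion states are bounded.

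### 2.2 Problem formulation

Fix $a>0$, $\bar L>2$ and $\sigma>0$.

**Assumption 1.** The *gap profile* $L\in C^2([0,\infty))$ satisfies $1<L\le\bar L$, $|\dot L|\le a$, $|\ddot L|\le a$ and $\dot L(0)=0$.

Thus the neighbors always respect the safety margin between themselves. A profile is *non-squeezing* if $\dot L\ge0$ whenever $2\le L\le2+\sigma$. Such a follower never closes the gap once it has opened.

A barrier gain *achieves the exponent* $\beta$ if the following holds. For every $L(0)$ and every safe initial state, there is a constant $C$ such that, under all non-squeezing profiles and all references, the solution remains safe and
$$|\nu(t)|\le C(1+t)^\beta\qquad\text{for all }t\ge0.$$
Safety together with input-to-state stability with respect to $\dot L$ would give $\beta=0$. The problem is to determine which exponents can be achieved.

We write $\psi_j=\psi(d_j)$ and
$$D=d_1+d_2,\qquad \lambda=\min(\psi_1,\psi_2),\qquad Q=\psi_1\dot d_1^2+\psi_2\dot d_2^2.$$
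The triangle inequality gives $L\le2+D$. The letters $c,C$ denote positive constants that may change from line to line.

## 3. Motion near a closed gap

Differentiating $R_j^2$ gives
$$R_1\dot d_1=x\dot x+y\dot y,\qquad R_2\dot d_2=(x-L)(\dot x-\dot L)+y\dot y. \tag{2}$$
Also $x=L/2+(R_1^2-R_2^2)/(2L)$. Hence, when $D\le1/8$,
$$\frac L3\le x\le\frac{2L}3,\qquad x=\frac L2+O(D),\qquad y^2=1-\frac{L^2}4+O(D). \tag{3}$$

For $y\ne0$, define
$$W=\frac{(L-x)\dot L}{L}\Big(1,-\frac xy\Big),\qquad \zeta=\nu-W,\qquad Z=|y||\zeta|.$$
By (2), $W$ is the velocity that keeps both clearances constant, and $\dot d_j=g_j^\top\zeta$.

**Lemma 1.** Where $D\le1/8$ and $y\ne0$,
$$\frac{d}{dt}|\zeta|\le-\big(c\lambda y^2-Cy^{-2}\big)|\zeta|+C|y|^{-3}, \tag{4}$$
$$y^2\dot Z\le-c\lambda y^4Z+C(1+Z)^2. \tag{5}$$
These hold almost everywhere, and at every time with $\zeta\ne0$. The constants depend only on $k_p,k_v,B,a$.

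*Proof.* We have
$$\dot\zeta=-\sum_j\psi_jg_jg_j^\top\zeta+f-k_v\nu-\dot W.$$
The matrix $\sum_jg_jg_j^\top$ has trace $2$ and determinant $(Ly/(R_1R_2))^2$, so its smallest eigenvalue is at least $cy^2$. Moreover, $|f|\le C$, $|\nu|\le|\zeta|+C/|y|$, and $|\dot W|\le C(1+|\nu|)/y^2$. This proves (4). The product rule and $|y\dot y|\le C+Z$ then give (5). ∎

Next, introduce the adhesion variables
$$N_j=n(d_j),\qquad n(d)=\int_d^1\frac{\psi(s)}{1+s}\,ds.$$
Contact with neighbor $j$ corresponds to $N_j\to\infty$. The barrier term equals $u^c=\dot N_1e+\dot N_2(e-q)$. For $y\neq0$, the basis dual to $(e,e-q)$ is
$$b_1=\frac1L\Big(1,\frac{L-x}{y}\Big),\qquad b_2=\frac1L\Big(-1,\frac xy\Big).$$
Therefore, when $D\le1/8$,
$$\dot N_j=b_j^\top(\dot\nu+k_v\nu-f),\qquad |b_j|\le\frac C{|y|},\qquad |\dot b_j|\le\frac{C(1+|\nu|)}{y^2}. \tag{6}$$

When $L<2$, the safety circles meet at the corner $\xi=(L/2,Y)$, where $Y=\sqrt{1-L^2/4}$. We call the ego vehicle *locked* if $D\le Y^8$ and $\lambda\ge Y^{-8}$.

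**Lemma 2.** There is $Y_1\in(0,1/20]$ with the following property. Suppose that $y(0)>0$ and $|\nu(0)|<Y(0)^2$. Suppose also that on $[0,t_1)$ the ego vehicle is locked, $0<Y\le Y_1$ and $|\dot Y|\le1$. Then on this interval $y>0$, $|\zeta|<Y^2$, $\nu=\dot\xi+O(Y^2)$, and
$$N_j(t)=N_j(0)+\int_0^t\frac{\ddot Y+k_v\dot Y-f_y}{2Y}\,ds+O(1+t). \tag{7}$$
Here $Y_1$ and the implied constants depend only on $k_p,k_v,B,a$.

*Proof.* By (3) and continuity, $y=Y+O(Y^7)>0$. At $e=\xi$ one has $W=\dot\xi$. Consequently,
$$W=\dot\xi+O(Y^5),\qquad b_j=\Big(\pm\frac1L,\ \frac1{2Y}+O(Y^5)\Big).$$
Since $\dot L(0)=0$, we have $|\zeta(0)|<Y(0)^2$. If $|\zeta|=Y^2$ at some time, then for small $Y_1$, (4) gives
$$\frac d{dt}|\zeta|\le-cY^{-4}+CY^{-3}<-2Y\le\frac d{dt}Y^2.$$
Thus $|\zeta|<Y^2$ throughout, and $\nu-\dot\xi=O(Y^2)$.

Integrating (6) by parts yields
$$[N_j]_0^t=\big[b_j^\top(\nu-\dot\xi)\big]_0^t-\int_0^t\dot b_j^\top(\nu-\dot\xi)\,ds+\int_0^tb_j^\top(\ddot\xi+k_v\nu-f)\,ds.$$
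The first two terms are $O(1+t)$. Differentiating $Y^2=1-L^2/4$ twice gives $|\ddot Y|\le C/Y$. The last integrand therefore equals the integrand in (7) up to $O(1)$. ∎

We apply the lemma through a continuation argument. Call a continuous function $n_*(t)$ a *locking level* if $N_1,N_2\ge n_*(t)$ implies that the ego vehicle is locked at time $t$. Suppose that the hypotheses on $Y$ and on the initial state hold, and that the lower bound supplied by (7) exceeds $n_*+1$ on an interval starting at $0$. Then the solution exists and stays locked on that interval. Indeed, $N_j$ cannot reach $n_*$ for a first time, and Lemma 2 bounds $|\nu|$ and $N_j$ from above on compact subintervals.

It remains to describe the opening of the gap. Fix a smooth nonincreasing function $\varphi$ with
$$\varphi=1\text{ on }(-\infty,\tfrac12],\qquad \varphi(t)=2-t\text{ on }[\tfrac32,\tfrac52],\qquad \varphi=-1\text{ on }[\tfrac72,\infty).$$
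For $m>0$, put $\Lambda(m)=\psi(n^{-1}(m))$. This function is nondecreasing, and
$$\int_m^\infty\frac{du}{\Lambda(u)}=\int_0^{n^{-1}(m)}\frac{ds}{1+s}<\infty.$$
Since $m/(2\Lambda(m))\le\int_{m/2}^m du/\Lambda(u)$, every barrier gain satisfies
$$\Lambda(m)/m\to\infty\qquad\text{as }m\to\infty. \tag{8}$$

**Lemma 3.** Fix $Y_0\in(0,Y_1]$. Suppose that the gap profile is $L(t)=2\sqrt{1-Y_0^2\varphi(t-t_0)}$ for $t\ge t_0$. Suppose that $y>0$, $|\nu|\le Y_0^2$ and $N_1,N_2\ge2m$ at time $t_0$. If $m$ is sufficiently large, then before time $t_0+5/2$, and while still safe, the ego vehicle reaches
$$|\nu|\ge c\min\{m^{1/2},\Lambda(m)^{1/4}\}.$$
The constant $c$ and the threshold for $m$ do not depend on $t_0$ or on the solution.

*Proof.* Shift time so that $t_0=0$. Constants may now depend on $Y_0$. Set
$$y_*=K/\min\{m^{1/2},\Lambda(m)^{1/4}\},$$
where first $K$ and then $m$ are taken large. Let $[0,t_1)$ be the maximal interval on which the solution exists, $y>y_*$ and $N_1,N_2>m$.

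On this interval $D\le2n^{-1}(m)$, which tends to zero as $m\to\infty$. By (3), $y^2=Y_0^2\varphi(t)+O(D)$. Hence $t_1<5/2$, and $Y_0/2\le y\le2Y_0$ while $t\le3/2$. In particular, $Z(0)\le2Y_0^3<Y_0^2/9$.

Since $\lambda y^4\ge K^4$, inequality (5) gives $\dot Z<0$ at $Z=Y_0^2/9$ when $K$ is large. Thus $Z<Y_0^2/9$ and $|\nu|\le C/y$ throughout. For $t\ge3/2$ we have $L\dot L=2Y_0^2$, so (3) gives
$$y\dot y\le-\frac{x(L-x)}{L^2}L\dot L+Z\le-\frac{Y_0^2}3. \tag{9}$$
For these times $y^{-4}\le C\frac d{dt}y^{-2}$. Integrating (6) by parts, we obtain
$$|N_j(t)-N_j(0)|\le\frac C{y_*^2}+C\int_0^ty^{-4}\,ds\le\frac C{y_*^2}\le\frac{Cm}{K^2}\le\frac m2.$$
So $N_j$ stays at least $3m/2$, and both $N_j$ and $\nu$ are bounded. The interval must therefore end at a safe state with $y=y_*$. As $y_*<Y_0/2$, this occurs after time $3/2$, and (9) gives $|\dot y|\ge Y_0^2/(3y_*)$. ∎

## 4. Main results

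All examples have the form $L=2\sqrt{1-P}$, where $P$ is smooth, $P(0)=Y_0^2$ and $\dot P(0)=0$. Given $\varepsilon>0$, such an $L$ satisfies Assumption 1 and $|L-2|<\varepsilon$ once $\|P\|_{C^2}$ is small. It is non-squeezing if $\dot P\le0$ wherever $P\le0$. The initial states are taken from
$$U=\{(e,\nu)\text{ safe}:\ y\ne0,\ |\nu|<Y_0^2,\ N_1,N_2>m_0\}. \tag{10}$$
This is a nonempty open set of slow states with small clearance to both neighbors, on either side of the lane. By reflection, the proofs may assume $y>0$.

### 4.1 The divergent-flow barrier

**Theorem 1.** Consider (1) with $\psi(d)=k_o/d$ under Assumption 1.

1. If $a\le k_ok_v$ and $L(t)>2$ for all $t$, every solution remains safe for all time and
$$|e(t)|+|\nu(t)|\le C+C\exp(-ct)\big(|e(0)|+|\nu(0)|\big).$$
The constants do not depend on the profile, even if $\inf L=2$.

For any $a,\varepsilon>0$, there is a set $U$ as in (10) for which the next two statements hold. The profiles in them are smooth and non-squeezing, have a common initial value, satisfy $|L-2|<\varepsilon$, and are constant for $t\ge8$.

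2. There is a nondecreasing profile under which every solution from $U$ satisfies $d_1(t),d_2(t)\to0$ as $t\uparrow2$.
3. For every $V>0$, there is a profile under which every solution from $U$ reaches $|\nu|\ge V$ before time $7$, while still safe.

**Remark 1.** Tang and Xing (2026) require a safe distance between the neighbors without specifying its value. If it is the margin $r$, as in their definition of $\bar d_{21}$, or any value below $2r$, item 2 contradicts the safety assertion of their Lemma 2. Their proof sets aside nearly opposite bearings, which is where this contact occurs. The contact has zero closing speed. Under the same reading, item 3 rules out global input-to-state stability, using only safe motion. Their local stability conclusion is not affected.

*Proof of item 1).* Extend $L$ by a constant to $t<0$. For every real $s$,
$$0\le L(t+s)-2\le L(t)-2+s\dot L(t)+as^2/2.$$
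Minimizing over $s$ gives Glaeser's inequality $\dot L^2\le2a(L-2)$, and hence $\dot L^2\le2aD$.

In Lemma 4 of the Appendix, $\theta=d_1/D$, and (12) becomes $\dot\theta^2\le Q/(4k_oD)$. Thus $\dot\theta^2\dot L^2\le k_vQ/2$. Since $\lambda\le2k_o/D$, also $\lambda\dot L^2\le4ak_o$. Inequality (13) now gives $\dot H\le-cH+C$, which proves the bound. On bounded time intervals, $D\ge L-2$ is bounded away from zero, so Lemma 4 also gives safety.

*Proof of items 2) and 3).* For $\delta\in[0,1]$, let
$$Y(t)=Y_0\left(\frac{\varphi(t)^2+\delta^2}{1+\delta^2}\right)^{3/4},$$
on $[0,4]$ if $\delta>0$ and on $[0,2)$ if $\delta=0$. Uniformly in $\delta$, we have $Y\le Y_0$, $|\dot Y|\le CY_0$ and $\|Y^2\|_{C^2}\le CY_0^2$. Fix $Y_0$ small. From now on, constants may depend on $Y_0$ but not on $\delta$ or $m_0$.

Write $\tau=t-2$ and $s=\tau^2+\delta^2$. For $|\tau|\le1/2$,
$$\frac{\ddot Y}Y=\frac{\frac34\tau^2+\frac32\delta^2}{s^2}\ge\frac3{4s}.$$
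There the integrand in (7) is at least $\frac3{8s}-Cs^{-3/4}\ge\frac1{4s}-C$. Elsewhere it is bounded. Put $\ell=\max(2-t,0)+\delta$. Using $s\le(|\tau|+\delta)^2$, we find that, as long as the ego vehicle is locked,
$$N_j(t)\ge m_0+\frac1{4\ell}-C. \tag{11}$$

For this gain $n(d)=k_o\log\frac{1+d}{2d}$, so $d_j\le\exp(-N_j/k_o)$ when $N_j\ge0$. Hence $n_*=8k_o\log(1/Y)+C$ is a locking level. Since $Y\ge c\ell^{3/2}$, we have $n_*\le1/(8\ell)+C$. For one sufficiently large $m_0$, every solution from $U$ therefore stays locked on the whole interval, for every $\delta$.

For item 2, take $P=Y_0^2\varphi^3$. The resulting profile is nondecreasing and agrees on $[0,2)$ with the case $\delta=0$. Thus $D\le Y^8\to0$ as $t\uparrow2$.

For item 3, take $\delta>0$, with $P=Y^2$ on $[0,4]$ and $P=Y_0^2\varphi(t-4)$ afterwards. At time $4$ we have $|\nu|=|\zeta|<Y_0^2$, and (11) gives $N_j\ge1/(4\delta)$. Since $\Lambda(m)\ge k_o\exp(m/k_o)$, Lemma 3 yields a speed of at least $c\delta^{-1/2}$ before time $13/2$, for all small $\delta$. ∎

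### 4.2 The optimal exponent over all barrier gains

**Theorem 2.** Consider (1) under Assumption 1, with any $a>0$. An exponent $\beta$ is achieved by some barrier gain if and only if $\beta>1/4$. More precisely:

1. For every barrier gain and every $\varepsilon>0$, there are $c>0$ and a set $U$ as in (10) with the following property. For each sufficiently large $T$, there is a smooth non-squeezing profile, with $|L-2|<\varepsilon$ and $L(0)$ independent of $T$, under which every solution from $U$ reaches
$$|\nu|\ge c\min\{T^{1/2},\Lambda(T/3)^{1/4}\}$$
before time $T$, while still safe. The ratio of this bound to $T^{1/4}$ tends to infinity.
2. Let $\psi(d)=\kappa(d^{-1}+d^{-\alpha})$, with $\alpha\ge4$ and $\kappa\ge\alpha^2a^2/(4k_v)$. Under every non-squeezing profile, every solution remains safe for all time and
$$|e(t)|+|\nu(t)|\le C(1+t)^{\alpha/(4\alpha-14)}.$$
The constant depends only on the fixed parameters, the initial state and $L(0)$.

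**Remark 2.** Every profile constructed in this paper satisfies $L(t)\ge L(0)$. An ego vehicle starting at rest in $U$ would therefore be safe if it simply kept its position relative to Vehicle 1. The large speeds are caused by the feedback and are not needed to avoid the neighbors.

*Proof of item 1).* Let $\varrho:\mathbb R\to[1/2,1]$ be smooth, nonconstant, $1$-periodic and equal to $1$ near the integers. Integration by parts gives
$$\int_0^1\frac{\varrho''}{\varrho}=\int_0^1\Big(\frac{\varrho'}{\varrho}\Big)^2>0.$$
Set $Y(t)=Y_0\varrho(\Omega t)$ with $\Omega=Y_0^{-3/4}$. Then $|\dot Y|\le CY_0^{1/4}$ and $\|Y^2\|_{C^2}\le CY_0^{1/2}$. While the ego vehicle is locked, (7) gives
$$N_j(t)\ge m_0+\big(cY_0^{-3/2}-CY_0^{-1}\big)t-C\Omega,$$
with constants independent of $Y_0$ and $m_0$. Fix $Y_0$ so small that the coefficient of $t$ is at least $1$.

Because $Y\ge Y_0/2$, a sufficiently large constant is a locking level. For large $m_0$, the solution therefore stays locked, and $N_j(t)\ge t$ for all $t$.

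Let $t_0$ be the largest multiple of $1/\Omega$ not exceeding $T-3$. Use $P=Y^2$ until $t_0$, and $P=Y_0^2\varphi(t-t_0)$ afterwards. For $T\ge12$, we have $N_j(t_0)\ge2T/3$ and $|\nu(t_0)|<Y_0^2$. Lemma 3 with $m=T/3$ gives the bound, and (8) gives the limit.

*Proof of item 2).* By Lemma 5 of the Appendix, for all sufficiently small $h>0$,
$$|e|+|\nu|\le Ch^{-\alpha/4}$$
for as long as $D$ has remained at least $h$. We now bound from below the first time $t_h$ at which $D=h$, if there is one. Take $3h<\min\{D(0),1/8,\sigma\}$.

At time $t_h$ we have $L\le2+h$. A non-squeezing profile cannot return to this level after exceeding it, so $L\le2+h$ on $[0,t_h]$. Choose an interval $I\subset[0,t_h]$ on which $D$ goes from $3h$ to $2h$ and stays between these values. On $I$, by (3),
$$h\le R_1+R_2-L=\frac{y^2}{R_1+x}+\frac{y^2}{R_2+L-x}\le2y^2.$$
Also $\lambda\ge ch^{-\alpha}$ there. For small $h$, (4) and the speed bound give
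$$\frac d{dt}|\zeta|\le-ch^{1-\alpha}|\zeta|+Ch^{-3/2},\qquad |\zeta|\le Ch^{-\alpha/4}\qquad\text{on }I.$$
Integrating, and using $|\dot D|\le2|\zeta|$, we obtain
$$h\le2\int_I|\zeta|\,dt\le Ch^{\alpha-1}\big(h^{-\alpha/4}+t_hh^{-3/2}\big).$$
Since $\alpha\ge4$, the first term on the right is $O(h^2)$. Hence there are $h_0,c_0>0$ such that $t_h\ge c_0h^{7/2-\alpha}$ for all $h\le h_0$.

Given $T$, choose
$$h=\min\Big\{h_0,\ \big(c_0/(1+T)\big)^{1/(\alpha-7/2)}\Big\}.$$
Then $D\ge h$ up to time $T$, as long as the solution exists. This gives the stated bound, and Lemma 4 shows that the solution extends safely beyond $T$.

Finally, $\alpha/(4\alpha-14)\to1/4$ as $\alpha\to\infty$, so every $\beta>1/4$ is achieved. Item 1 excludes every $\beta\le1/4$. ∎

**Remark 3.** The oscillation in item 1 is unnecessary if the reference lies across the lane, that is, if $y(0)>0$ and $e_y^*\le-\eta<0$ for a constant $\eta$. With a small constant $Y=Y_0$, the integrand in (7) is then at least $k_p\eta/(2Y_0)$. The same lower bound thus follows from waiting and yielding once. For the divergent-flow barrier it is $c\sqrt T$.

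## 5. Conclusions

For the two-neighbor front-axle model with gently moving neighbors, twice the safety margin is the exact spacing threshold for the divergent-flow barrier. When gaps may open from below this spacing but never close again, steeper gains restore safety. They cannot restore a uniform speed bound: the achievable growth exponents are exactly those above $1/4$, whatever bounded reference the decision layer supplies. A uniform bound requires leaving the class (1), for example by adding a repulsive term or by not resisting separation. The lower bound uses a different maneuver for each horizon, and the possible growth along a single trajectory remains open.

## Appendix

Assume $\psi>0$. Constants may depend on $\psi$. Let $\chi:\mathbb R^2\to\mathbb R^2$ be smooth, with $|\chi(e)|\le|e|$, $\chi(e)=0$ for $|e|\le\bar L+2$, and $\chi(e)=e$ for $|e|\ge\bar L+3$. Define
$$\theta=\frac{\psi_2}{\psi_1+\psi_2},\qquad \omega=\nu-\theta\dot q,\qquad H=\frac12|\omega|^2+\frac{k_p}2|e|^2+\gamma\chi(e)^\top\omega.$$
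For small $\gamma>0$, $H$ is comparable to $|e|^2+|\omega|^2$. It is $C^1$ along solutions. Since
$$\dot\theta=\theta(1-\theta)\Big(\frac{\psi'(d_2)}{\psi_2}\dot d_2-\frac{\psi'(d_1)}{\psi_1}\dot d_1\Big),$$
the Cauchy–Schwarz inequality gives
$$\dot\theta^2\le\theta^2(1-\theta)^2\,Q\sum_j\frac{\psi'(d_j)^2}{\psi_j^3}. \tag{12}$$

**Lemma 4.** For a sufficiently small fixed $\gamma$, the following hold.

1. Wherever $\dot\theta^2\dot L^2\le k_vQ/2$,
$$\dot H\le-cH-\tfrac14Q+\lambda\dot L^2+C. \tag{13}$$
2. A solution cannot end at a finite time if $(e,\nu)$ is bounded and $D$ is bounded away from zero up to that time.

*Proof of item 1).* We have
$$g_1^\top\omega=\dot d_1-\theta g_1^\top\dot q,\qquad g_2^\top\omega=\dot d_2+(1-\theta)g_2^\top\dot q,$$
and $\psi_1\theta^2+\psi_2(1-\theta)^2=\psi_1\psi_2/(\psi_1+\psi_2)\le\lambda$. Therefore
$$\omega^\top u^c\le-Q+|\dot L|\sqrt{\lambda Q}\le-\tfrac34Q+\lambda\dot L^2.$$
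The hypothesis gives $|\omega||\dot\theta\dot L|\le\frac{k_v}2|\omega|^2+\frac14Q$. Using $\dot\omega=f-k_v\nu+u^c-\dot\theta\dot q-\theta\ddot q$, we obtain
$$\frac d{dt}\Big(\frac12|\omega|^2+\frac{k_p}2|e|^2\Big)\le-\frac{k_v}2|\omega|^2-\frac Q2+\lambda\dot L^2+C(|\omega|+|e|).$$
Where $\chi\ne0$, both clearances exceed $1$, so $|u^c|\le C\sqrt Q$. Also $\chi^\top e\ge|e|^2-C$, and $\chi$ has bounded derivative. Young's inequality then gives
$$\frac d{dt}(\chi^\top\omega)\le-\frac{k_p}2|e|^2+C(1+|\omega|^2+Q).$$
Multiply this by a small $\gamma$, add it to the previous inequality, and absorb the linear terms to obtain (13).

*Proof of item 2).* This is the single-neighbor integration argument used by Tang and Xing (2026). Suppose that the solution ends at a finite time. The clearances are Lipschitz, so they have limits, and exactly one limit is zero, say that of $d_j$. The other barrier term is bounded, so $\ddot d_j=-\psi(d_j)\dot d_j+O(1)$. Integration shows that $\int_{d_j(t)}^1\psi$ stays bounded, a contradiction. ∎

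**Lemma 5.** For the gain in item 2 of Theorem 2, there is a constant $A$, independent of the profile and the solution, with the following property. If $0<h\le1$ and $D\ge h$ on $[0,T]$, then on that interval
$$H\le2\max\{H(0)+1,\ A^2h^{-\alpha/2}\}.$$

*Proof.* This gain satisfies $|\psi'(d)|\le\alpha\psi(d)/d$ and $d^2\psi(d)\ge\kappa$. By (12), $\dot\theta^2\le\alpha^2Q/(8\kappa)$, so (13) holds at all times. Moreover, $\lambda\le\psi(D/2)$, and $\lambda$ is comparable to $D^{-\alpha}$ for $D\le1$. When $D\le1/8$, solving (2) for $\dot x$ and $y\dot y$ gives
$$|\dot x|+|y\dot y|\le C\big(1+|\dot d_1|+|\dot d_2|\big). \tag{14}$$

Let $V^2$ be the maximum in the statement. Suppose that $H$ first reaches $2V^2$ at $t_1\le T$, and let $t_0$ be the last earlier time with $H=V^2$. We will choose a constant $K\ge1$ and then take $A$ large. All constants $c,C$ below are independent of both. On $[t_0,t_1]$ we have $|\nu|\le CV$, and (13) gives
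$$\dot H\le-cV^2-\tfrac14Q+a^2\lambda. \tag{15}$$

i) *The state at $t_0$.* Since $\dot H(t_0)\ge0$, we have $\lambda\ge cV^2$ and $Q\le4a^2\lambda$ at that time. Thus $D(t_0)\le1/16$ and $|\dot d_j(t_0)|\le2a$.

Where $D\le1/8$, one has $H=\frac12|\omega|^2+O(1)$. Hence $|\nu|\ge V$ at all such times in $[t_0,t_1]$. By (14), at $t_0$,
$$|\dot x|\le C,\qquad |\dot y|\ge V/2,\qquad |y|\le C/V.$$

ii) *A short window.* Let $J=[t_0,\min\{t_1,t_0+K/V^2\}]$. On $J$, both $e$ and $D$ change by at most $CK/V$. Since $V\ge A/h$, the change in $D$ is at most $h/2\le D(t_0)/2$. So $D\le1/8$ on $J$, and $\lambda$ is comparable to $\lambda_0=\lambda(t_0)$. Also $|y\dot y|\le CK$ on $J$.

The longitudinal equation is
$$\ddot x=f_x-k_v\dot x-\psi_1\dot d_1\frac x{R_1}+\psi_2\dot d_2\frac{L-x}{R_2}.$$
If $\dot x$ exceeds a sufficiently large multiple of $K$, then (2) and (3) give $\dot d_1>0>\dot d_2$, and hence $\ddot x<0$. The symmetric statement holds for negative $\dot x$. Thus $|\dot x|\le CK$ on $J$. It follows that $|\dot y|\ge V/2$ on $J$, so $y$ is monotone there.

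iii) *The energy gained.* For $t_0+\tau\in J$, the coordinate $y$ sweeps an interval of length at least $V\tau/2$. Therefore
$$\int_{t_0}^{t_0+\tau}y^2\dot y^2\,dt\ge\frac V2\cdot\frac1{12}\Big(\frac{V\tau}2\Big)^3.$$
By (14), $Q\ge\lambda(cy^2\dot y^2-1)$. Integrating (15) yields
$$0\le H(t_0+\tau)-H(t_0)\le\lambda_0\big(C_1\tau-c_1V^4\tau^3\big),$$
where $C_1,c_1$ are independent of $K$ and $A$.

Choose $K^2>C_1/c_1$. The right side is negative at $\tau=K/V^2$, so $t_1-t_0<K/V^2$. Taking $\tau=t_1-t_0$ then gives
$$V^4\le C_1K\lambda_0\le CKh^{-\alpha}.$$
For large $A$, this contradicts $V^4\ge A^4h^{-\alpha}$. ∎
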